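# The price of estimating posterior probabilities without knowing the costs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much can be gained, in the worst case over statistical models, by using the cost matrix during training. Suppose that a learner tailored to a cost matrix attains excess cost $\varepsilon\ge 1/n$ with $n$ samples, where $\varepsilon$ may vary arbitrarily with the matrix. We show that a single posterior estimate, obtained by combining Bregman divergences, attains excess cost of order $\varepsilon+(\varepsilon/n)^{1/3}$ for all matrices at once. Under a margin condition with exponent $\alpha$, the second term can also be replaced by $(\varepsilon^{\alpha/(1+\alpha)}/n)^{1/2}$. For any fixed number $L\ge3$ of classes, the resulting law holds and is sharp up to logarithmic factors. Tailoring can therefore improve a rate from $n^{-2/3}$ to $n^{-1}$, and no larger polynomial gain is possible in this range. There is no polynomial gain in binary or separable problems.

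**Keywords** Cost-sensitive learning · Bregman divergence · Posterior class probabilities · Minimax rates · Omniprediction

## 1 Introduction

When decision errors have unequal costs, the cost matrix can enter the design of a classifier at two stages:

1. *After training.* Posterior class probabilities are estimated once, and each user takes the decision with the least estimated cost (Elkan 2001), possibly after retuning the decision boundaries (O'Brien et al. 2008).
2. *During training.* A different machine is fitted for each cost matrix, for instance with a loss that emphasizes the probabilities near its decision boundaries (Buja et al. 2005).

Santos-Rodríguez et al. (2009) developed the second approach for multiclass problems. They designed Bregman divergences whose curvature concentrates on the decision boundaries, arguing that accuracy elsewhere is wasted. They also noticed that, with separable data, their limit classifier ignores the costs. Their argument leaves a basic question open. A tailored loss may beat the cross entropy, but can it beat *every* posterior estimate computed without the costs, and by how much?

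Two lines of work bear on this question. The first compares classification with probability estimation for a fixed cost and particular models (Mammen and Tsybakov 1999; Yang 1999; Audibert and Tsybakov 2007). It shows that excess costs often decrease faster than $n^{-1/2}$.

The second, omniprediction, seeks one estimate that serves many losses (Gopalan et al. 2022; Noarov et al. 2025; Okoroafor et al. 2025). The closest work is that of Gibbs and Tibshirani (2025), who train one binary classifier per cost and merge them at an additive price of order $n^{-1/2}$, up to logarithms. Rivkin et al. (2026) obtain the slower optimal rates for multiclass Lipschitz losses. Faster rates are known for losses with curvature or smoothness (Liu et al. 2026; Okoroafor 2026), and for multi-group learning under margin conditions (Sun et al. 2026). To our knowledge, the general guarantees for cost matrices all retain a term of order at least $n^{-1/2}$. They allow arbitrary benchmarks, but do not say what happens when a tailored learner is faster than that.

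In this paper we compare a single posterior estimate with the minimax learner for each cost matrix separately, in an arbitrary model. Some matrices may be easy while others are not learnable at all. We give an upper bound that goes below $n^{-1/2}$ without any margin or smoothness assumption, its refinement for every margin exponent, and matching lower bounds.

Section 2 states the problem and the results. Section 3 gives a procedure for combining Bregman divergences, and Sect. 4 derives the upper bounds. Section 5 constructs problems where tailoring is necessary. Section 6 concludes.

## 2 Decision and estimation

### 2.1 Cost-sensitive decisions

Let $(\mathbf x,\mathbf d)$ be drawn from a distribution $P$, where $\mathbf x$ is an observation and $\mathbf d\in\mathbb R^L$ is the unit vector of its class. The posterior $\mathbf p(\mathbf x)=E\{\mathbf d\mid\mathbf x\}$ belongs to the probability simplex $\mathcal P_L$.

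A cost matrix is any $\mathbf C\in[0,1]^{L\times L}$. Its entry $c_{ij}$ is the cost of decision $i$ when the class is $j$, and $\mathbf c_i$ is its $i$-th row. For $\mathbf y\in\mathbb R^L$, define the entropy $h_{\mathbf C}(\mathbf y)=\min_i\mathbf c_i^T\mathbf y$, and let $i_{\mathbf C}(\mathbf y)$ be the smallest index attaining the minimum. The regret of decision $i$ is $r_{\mathbf C}(i,\mathbf p)=\mathbf c_i^T\mathbf p-h_{\mathbf C}(\mathbf p)$. The regret of acting on an estimate $\mathbf y$ is

$$D_{\mathbf C}(\mathbf p,\mathbf y)=r_{\mathbf C}(i_{\mathbf C}(\mathbf y),\mathbf p)=h_{\mathbf C}(\mathbf y)-h_{\mathbf C}(\mathbf p)+(\mathbf p-\mathbf y)^T\mathbf c_{i_{\mathbf C}(\mathbf y)}.$$

This is the Bregman divergence of $h_{\mathbf C}$, which the family of Santos-Rodríguez et al. (2009) is designed to approach. It does not change when $\mathbf y$ is multiplied by a positive number.

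The *excess costs* of a classifier $f$ and of a posterior map $\hat{\mathbf y}$ are

$$\mathcal E_{\mathbf C}(f)=E_{\mathbf x}\,r_{\mathbf C}(f(\mathbf x),\mathbf p(\mathbf x)),\qquad \mathcal E_{\mathbf C}(\hat{\mathbf y})=E_{\mathbf x}\,D_{\mathbf C}(\mathbf p(\mathbf x),\hat{\mathbf y}(\mathbf x)).$$

### 2.2 Tailored and cost-blind learning

A *model* $\mathcal M$ is any set of distributions $P$. Learning procedures receive independent samples from $P$. They may be randomized and may depend on $\mathcal M$.

**Definition 1** The *tailored risk* of $\mathbf C$ is
$$\mathcal R_n(\mathbf C)=\inf_{\hat f}\sup_{P\in\mathcal M}E\,\mathcal E_{\mathbf C}(\hat f),$$
where the infimum is over all procedures that produce a classifier from $n$ samples.

**Definition 2** A *cost-blind estimator* produces a map $\hat{\mathbf y}$ from observations to $\mathcal P_L$ without being given a cost matrix.

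Let $\Delta_{\mathbf C}(\mathbf p)$ be the difference between the second smallest and the smallest of the numbers $\mathbf c_i^T\mathbf p$, counted with multiplicity. The next condition is a multiclass form of that of Mammen and Tsybakov (1999).

**Definition 3** Let $\alpha\in[0,\infty]$ and $B\ge1$. Matrix $\mathbf C$ has *margin* $(\alpha,B)$ if
$$P\{\Delta_{\mathbf C}(\mathbf p(\mathbf x))\le t\}\le(Bt)^\alpha\qquad\text{for all }t>0,\ P\in\mathcal M.$$
For $\alpha=\infty$, this means $\Delta_{\mathbf C}\ge1/B$ almost surely.

Every matrix has margin $(0,1)$. In a separable problem, where $\mathbf x$ determines the class, $\mathbf C$ has margin $(\infty,B)$ if each error costs at least $1/B$ more than the correct decision.

### 2.3 Main results

Write $\theta=\alpha/(1+\alpha)$, with $\theta=1$ for $\alpha=\infty$, and define

$$\Psi_\alpha(\varepsilon,n)=\varepsilon+\min\left\{\Big(\frac{\varepsilon}{n}\Big)^{1/3},\ \Big(\frac{\varepsilon^{\theta}}{n}\Big)^{1/2}\right\}.\tag{1}$$

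**Theorem 1** *For every model and all $L,n\ge2$, there is a cost-blind estimator, using $O(L^3n\ln(Ln))$ samples, with the following property. For every cost matrix $\mathbf C$ and every $(\alpha,B)$ such that $\mathbf C$ has margin $(\alpha,B)$,*

$$\sup_{P\in\mathcal M}E\,\mathcal E_{\mathbf C}(\hat{\mathbf y})\le106\,L\sqrt B\;\Psi_\alpha\Big(\mathcal R_n(\mathbf C)+\frac1n,\ n\Big).$$

The second term of (1) exceeds the first exactly when $\varepsilon<n^{-1/(2-\theta)}$. It cannot be improved anywhere between that value and $1/n$.

**Theorem 2** *Let $L\ge3$, $0\le\alpha<\infty$ and $1/n\le\varepsilon\le n^{-1/(2-\theta)}$. There are a finite model and a finite set $\mathcal K$ of cost matrices, with zero diagonal and positive off-diagonal entries, such that:*

1. *Every $\mathbf C\in\mathcal K$ has margin $(\alpha,192L^3)$, and its tailored risk is at most $\varepsilon$ at every sample size.*
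2. *Every cost-blind estimator using $n$ samples satisfies*
$$\max_{\mathbf C\in\mathcal K}\max_{P\in\mathcal M}E\,\mathcal E_{\mathbf C}(\hat{\mathbf y})\ge\frac{2^{-L}}{512L^5}\,\Psi_\alpha(\varepsilon,n).$$

*The lower bound remains true if the decisions for $\mathbf C$ are $i_{\hat{\mathbf C}}(\hat{\mathbf y}(\mathbf x))$, where $\hat{\mathbf C}$ is any matrix retuned from $\mathbf C$ and the sample.*

For $\varepsilon=1/n$, the order of (1) is $n^{-2/3}$ when $\alpha\le1/2$ and $n^{-(1+\theta)/2}$ when $\alpha\ge1/2$. Thus it is $n^{-3/4}$ for $\alpha=1$ and $n^{-1}$ in separable problems.

The model in Theorem 2 depends on $n$, but the gap also occurs between rates of convergence in a fixed problem.

**Theorem 3** *There is a model with three classes such that, for every sequence $\hat{\mathbf y}_n$ of cost-blind estimators using $n$ samples, some fixed cost matrix satisfies $\mathcal R_n(\mathbf C)=O(n^{-1}\ln^2n)$ and*
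$$\sup_{P\in\mathcal M}E\,\mathcal E_{\mathbf C}(\hat{\mathbf y}_n)\ge c\,n^{-2/3}(\ln n)^{-1/2}$$
*for infinitely many $n$. Here $c>0$ is an absolute constant.*

Three classes are needed for such a gap.

**Theorem 4** *For $L=2$, every model and every $n\ge1$, there is a cost-blind estimator using $n$ samples such that, for every $\mathbf C$ with zero diagonal and positive off-diagonal entries,*
$$\sup_{P\in\mathcal M}E\,\mathcal E_{\mathbf C}(\hat{\mathbf y})\le4\log_2(2n)\Big(\mathcal R_n(\mathbf C)+\frac5n\Big).$$

## 3 Combining Bregman divergences

In this section we are given matrices $\mathbf C_1,\dots,\mathbf C_M$, classifiers $f_1,\dots,f_M$, and $m$ new samples. A subscript $k$ stands for $\mathbf C_k$. We are also given numbers $\kappa\in(0,1]$, $\varepsilon_k\ge\kappa$ and $v_k\in(0,1]$ such that $\ln M\le\kappa m$ and

$$\mathcal E_k(f_k)\le\varepsilon_k,\qquad P\{\Delta_k(\mathbf p(\mathbf x))<\varepsilon_k/v_k\}\le v_k\qquad\text{for all }k.\tag{2}$$

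The choice $v_k=1$ is always allowed. We seek one posterior map whose excess cost for each $\mathbf C_k$ is of order

$$\Phi_k=\varepsilon_k+\min\{(L\varepsilon_k\kappa)^{1/3},\ (v_k\kappa)^{1/2}\}.$$

As in the game-based method of Gibbs and Tibshirani (2025), we keep exponential weights on the matrices (Freund and Schapire 1997). The new step is to show that, at each observation, most of these weights can be left unchanged. The corresponding regrets are controlled without looking at the label, so they add no sampling noise.

### 3.1 A family of smoothed divergences

Let $r_k(\mathbf x,\mathbf y)=r_{\mathbf C_k}(f_k(\mathbf x),\mathbf y)$. This is a nonnegative convex function of $\mathbf y\in\mathbb R^L$. It equals $D_k(\mathbf y,\mathbf y')$ for any estimate $\mathbf y'$ that leads to decision $f_k(\mathbf x)$.

We smooth it by random perturbation, a standard device also used by Rivkin et al. (2026). Let $\gamma=\kappa/L$ and let $\mathbf z$ be uniform on $[0,1]^L$. Ties between distinct rows occur at $\mathbf y+\gamma\mathbf z$ with probability zero. By dominated convergence, the convex function $E_{\mathbf z}\,r_k(\mathbf x,\mathbf y+\gamma\mathbf z)$ is therefore differentiable in $\mathbf y$, with gradient

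$$\mathbf g_k=\mathbf c_{k,f_k(\mathbf x)}-E_{\mathbf z}\,\mathbf c_{k,\,i_k(\mathbf y+\gamma\mathbf z)}\in[-1,1]^L,\tag{3}$$

where $\mathbf c_{k,i}$ is row $i$ of $\mathbf C_k$. For every $\mathbf q\in\mathcal P_L$, the definitions give

$$E_{\mathbf z}\,D_k(\mathbf q,\mathbf y+\gamma\mathbf z)=r_k(\mathbf x,\mathbf q)-\mathbf g_k^T\mathbf q.\tag{4}$$

### 3.2 The combined estimate

Given positive weights $\lambda_k$ with sum one, put $\mu_k=\lambda_k/\varepsilon_k$ and choose

$$\mathbf y_{\lambda}(\mathbf x)\in\arg\min_{\mathbf y\in\mathcal P_L}\sum_k\mu_k\,E_{\mathbf z}\,r_k(\mathbf x,\mathbf y+\gamma\mathbf z).\tag{5}$$

This is a convex problem in $L$ variables. From now on, $\mathbf g_k$ is evaluated at $\mathbf y=\mathbf y_\lambda(\mathbf x)$.

**Lemma 1** *For every $\mathbf x$ and every $\mathbf q\in\mathcal P_L$,*
$$\sum_k\mu_k\mathbf g_k^T\mathbf q\ge-1,\qquad\sum_k\mu_k|\mathbf g_k^T\mathbf q|\le1+2\sum_k\mu_kr_k(\mathbf x,\mathbf q).$$

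*Proof* For $i=i_k(\mathbf y+\gamma\mathbf z)$ we have $(\mathbf c_{k,f_k(\mathbf x)}-\mathbf c_{k,i})^T(\mathbf y+\gamma\mathbf z)\ge0$. Hence $\mathbf g_k^T\mathbf y\ge-\gamma L=-\kappa$. The first-order condition for (5) gives
$$\sum_k\mu_k\mathbf g_k^T\mathbf q\ge\sum_k\mu_k\mathbf g_k^T\mathbf y\ge-\kappa\sum_k\mu_k\ge-1.$$
The left side of (4) is nonnegative, so $\mathbf g_k^T\mathbf q\le r_k(\mathbf x,\mathbf q)$. The second claim now follows from $|u|=2\max(u,0)-u$. ∎

### 3.3 Leverage analysis

Lemma 1 controls the matrices on average. To pass to a single matrix, define its *leverage* at $\mathbf x$ as

$$T_k=\sup_{\mathbf q\in\mathbb R^L}\frac{|\mathbf g_k^T\mathbf q|}{\sum_j\mu_j|\mathbf g_j^T\mathbf q|},\tag{6}$$

with $0/0=0$. It can be computed by linear programming and does not involve the label. The following bound is known from the theory of row sampling (Dasgupta et al. 2009; Langberg and Schulman 2010).

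**Lemma 2** $\sum_k\mu_kT_k\le L$.

*Proof* The denominator of (6) is a norm on the span of the $\mathbf g_j$, and the supremum may be restricted to that span. Choose a basis $\mathbf b_1,\dots,\mathbf b_{L'}$ of the span, $L'\le L$, whose determinant has the largest absolute value among bases of unit vectors for this norm. By Cramer's rule, every unit vector has coordinates in $[-1,1]$. Thus $T_k\le\sum_l|\mathbf g_k^T\mathbf b_l|$. Multiplying by $\mu_k$ and summing over $k$ gives at most $L'$. ∎

### 3.4 Learning rule

Start with $w_k^1=1$ and put $\eta_k=\kappa/\Phi_k\le1$. At step $t=1,\dots,m$, let $W^t=\sum_kw_k^t$ and $\lambda_k^t=w_k^t/W^t$. Compute (5), (3) and (6) at the observation $\mathbf x^t$, and update

$$\ell_k^t=-\mathbf g_k^T\mathbf d^t\;\mathbb 1\{T_k>\Phi_k\},\qquad w_k^{t+1}=w_k^t\exp(\eta_k\ell_k^t).$$

Finally, draw $\tau$ uniformly from $\{1,\dots,m\}$, draw $\mathbf z$ independently, and return

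$$\hat{\mathbf y}(\mathbf x)=\frac{\mathbf y_{\lambda^\tau}(\mathbf x)+\gamma\mathbf z}{1+\gamma\mathbf 1^T\mathbf z}.\tag{7}$$

An observation enters only through the decisions $f_k(\mathbf x)$. Only finitely many problems (5) can therefore arise, and we fix one solution of each.

**Proposition 1** *Under (2), $E\,\mathcal E_k(\hat{\mathbf y})\le13\Phi_k$ for every $k$.*

*Proof* Fix a step, condition on the earlier samples, and omit the index $t$. Write $\mathbf p=\mathbf p(\mathbf x)$ and
$$e_k=E_{\mathbf x,\mathbf z}\,D_k(\mathbf p,\mathbf y_\lambda(\mathbf x)+\gamma\mathbf z),\qquad S=\sum_j\mu_j|\mathbf g_j^T\mathbf p|.$$
Since $\sum_k\mu_k\varepsilon_k=1$, Lemma 1, (2) and (4) give

$$E\,S\le3,\qquad\sum_k\mu_ke_k\le2.\tag{8}$$

When $T_k\le\Phi_k$, (6) gives $|\mathbf g_k^T\mathbf p|\le\Phi_kS$. Otherwise, $-\mathbf g_k^T\mathbf p=E\{\ell_k\mid\mathbf x\}$. By (4),

$$e_k\le\varepsilon_k+3\Phi_k+E\,\ell_k.\tag{9}$$

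We next bound the growth of $W$. For the first-order term, $\Phi_k\ge\varepsilon_k$ implies $\lambda_k\eta_k\le\kappa\mu_k$, so
$$\sum_k\lambda_k\eta_kE\,\ell_k\le\kappa\,E\,S\le3\kappa.$$

For the second-order term, split the indices into two groups. If $\Phi_k^3\ge L\varepsilon_k\kappa$, use $\ell_k^2\le T_k/\Phi_k$ to get
$$\lambda_k\eta_k^2\ell_k^2\le\mu_kT_k\frac{\varepsilon_k\kappa^2}{\Phi_k^3}\le\frac\kappa L\,\mu_kT_k.$$
By Lemma 2, these terms add up to at most $\kappa$.

Every other index satisfies $\Phi_k^2\ge v_k\kappa$. By (3), $E\,\ell_k^2$ is at most the probability that $f_k(\mathbf x)$ and $i_k(\mathbf y_\lambda(\mathbf x)+\gamma\mathbf z)$ differ. Of two different decisions, at least one has regret $\Delta_k(\mathbf p)$ or more. Condition (2) and Markov's inequality give
$$E\,\ell_k^2\le v_k+\frac{v_k}{\varepsilon_k}(\varepsilon_k+e_k).$$
Hence $\lambda_k\eta_k^2E\,\ell_k^2\le\kappa(2\lambda_k+\mu_ke_k)$. By (8), these terms add up to at most $4\kappa$.

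Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, the conditional expectation of $W^{t+1}/W^t$ is at most $1+8\kappa$. Taking full expectations and using Jensen's inequality,
$$\eta_k\sum_{t=1}^mE\,\ell_k^t\le E\ln W^{m+1}\le\ln M+8\kappa m\le9\kappa m.$$
The average of $E\,\ell_k^t$ over $t$ is thus at most $9\Phi_k$. Averaging (9) over $t$ gives $E\,\mathcal E_k(\hat{\mathbf y})\le\varepsilon_k+12\Phi_k$. ∎

## 4 Minimax analysis

### 4.1 Any number of classes

To apply Proposition 1, we need tailored classifiers that are all accurate at the same time, and a way to pass from a finite set of matrices to all of them.

**Lemma 3** *Suppose that a learner satisfies $E\,\mathcal E_{\mathbf C}\le\rho$, with $\rho>0$. The plurality vote $f$ of $Q$ independent runs satisfies $\mathcal E_{\mathbf C}(f)\le4L\rho$ with probability at least $1-\exp(-Q/(12L))$.*

*Proof* Let $\mathcal E_b$ be the excess cost of run $b$. The variables $\min\{1,\mathcal E_b/(4L\rho)\}$ are independent, with mean at most $1/(4L)$. By Chernoff's bound, their sum is at most $Q/(2L)$ with the stated probability.

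Call a run good if $\mathcal E_b\le4L\rho$. On the above event, at most $Q/(2L)$ runs are not good, and the excess costs of the good runs add up to at most $2\rho Q$. At each $\mathbf x$, the winning decision has at least $Q/L$ votes, hence at least $Q/(2L)$ good votes. Its regret is at most $2L/Q$ times the total regret of the good runs. Integrating over $\mathbf x$ proves the claim. ∎

Suppose that the entries of $\mathbf C$ and $\mathbf C'$ differ by at most $\zeta$. Then their regrets $r(i,\mathbf p)$, their gaps $\Delta(\mathbf p)$ and their tailored risks differ by at most $2\zeta$. The smoothed divergences are also close.

**Lemma 4** *For such matrices and all $\mathbf p,\mathbf y\in\mathcal P_L$,*
$$E_{\mathbf z}D_{\mathbf C}(\mathbf p,\mathbf y+\gamma\mathbf z)\le E_{\mathbf z}D_{\mathbf C'}(\mathbf p,\mathbf y+\gamma\mathbf z)+6L^2\zeta/\gamma.$$

*Proof* Put $\mathbf y'=\mathbf y+\gamma\mathbf z$, $i=i_{\mathbf C}(\mathbf y')$ and $j=i_{\mathbf C'}(\mathbf y')$. Then
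$$D_{\mathbf C}(\mathbf p,\mathbf y')\le D_{\mathbf C'}(\mathbf p,\mathbf y')+2\zeta+\|\mathbf c_i-\mathbf c_j\|_\infty.$$
Also $0\le(\mathbf c_j-\mathbf c_i)^T\mathbf y'\le4\zeta$, because $\|\mathbf y'\|_1\le2$. For a fixed pair with $\nu=\|\mathbf c_i-\mathbf c_j\|_\infty>0$, the variable $(\mathbf c_j-\mathbf c_i)^T\mathbf y'$ has density at most $1/(\gamma\nu)$. That pair therefore occurs with probability at most $4\zeta/(\gamma\nu)$. Summing over pairs gives $E_{\mathbf z}\|\mathbf c_i-\mathbf c_j\|_\infty\le4L^2\zeta/\gamma$. ∎

*Proof of Theorem 1* Let $\zeta=1/(6L^3n^2)$, and let $\mathbf C_1,\dots,\mathbf C_M$ be the cost matrices whose entries are multiples of $\zeta$. Then $\ln M=O(L^2\ln(Ln))$. Put
$$\kappa=1/n,\qquad\varepsilon_k=4L\big(\mathcal R_n(\mathbf C_k)+1/n\big).$$
Let $v_k$ be the smallest number in $\{1/n,2/n,\dots,1\}$ for which the second condition in (2) holds throughout $\mathcal M$.

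For each $k$, take a learner with worst-case risk at most $\mathcal R_n(\mathbf C_k)+1/n$. Run all these learners on the same $Q=\lceil12L\ln(Mn)\rceil$ blocks of $n$ samples, and let $f_k$ be the plurality votes. By Lemma 3 and a union bound, (2) fails with probability at most $1/n$. Now compute (7) from $m=\lceil n\ln M\rceil$ further samples. The total is $Qn+m=O(L^3n\ln(Ln))$.

Fix $\mathbf C$ with margin $(\alpha,B)$, put $\varepsilon=\mathcal R_n(\mathbf C)+1/n$, and choose $\mathbf C_k$ within $\zeta$ of $\mathbf C$. Then $\varepsilon_k\le8L\varepsilon$. Excess costs are at most one, so Proposition 1 and Lemma 4 give
$$E\,\mathcal E_{\mathbf C}(\hat{\mathbf y})\le13\Phi_k+2/n.$$

It remains to bound $v_k$. Let $\bar v=(2B\varepsilon_k)^\theta$, which is at least $1/n$. For $\bar v\le v\le1$, the event $\Delta_k<\varepsilon_k/v$ implies $\Delta_{\mathbf C}<2\varepsilon_k/\bar v$. The latter has probability at most $(2B\varepsilon_k/\bar v)^\alpha=\bar v$, or zero if $\alpha=\infty$. Hence
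$$v_k\le\bar v+1/n\le2\bar v\le32BL\varepsilon^\theta,$$
which also holds when $\bar v>1$. It follows that $\Phi_k\le8L\sqrt B\,\Psi_\alpha(\varepsilon,n)$. Since $1/n\le\Psi_\alpha(\varepsilon,n)$, the theorem follows. ∎

### 4.2 Two classes

Building a probability estimate from threshold classifiers goes back to Langford and Zadrozny (2005). We use a binary search that consults the easiest thresholds first.

*Proof of Theorem 4* Write $q=p_2(\mathbf x)$, $\beta=c_{12}+c_{21}\le2$ and $t=c_{21}/\beta\in(0,1)$. Decision 2 is taken when $y_2>t$. The regrets of decisions 1 and 2 are $\beta(q-t)_+$ and $\beta(t-q)_+$. Divide them by $\beta$, and call the resulting tailored risk $\varrho(t)$. The normalized regrets and $\varrho$ are 1-Lipschitz in $t\in[0,1]$.

For $j=1,\dots,n$, let $t_j=(j-1)/n$. On the common sample, train $f_j$ with expected normalized regret at most $\varepsilon_j=\varrho(t_j)+1/n$ at threshold $t_j$. Give index $j$ the level $\lceil\log_2\varepsilon_j\rceil$.

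Build a search tree recursively, taking as the root of an interval of indices a median of its indices of lowest level. The nodes on the path from the root to $j$ have level at most that of $j$. At most $\log_2(2n)$ of them share a level, since each halves the number of remaining indices of that level. Summing a geometric series, their values $\varepsilon_i$ add up to at most $4\varepsilon_j\log_2(2n)$.

Given $\mathbf x$, move right at node $i$ if $f_i(\mathbf x)=2$, and left otherwise. The search ends at an integer $J\in\{0,\dots,n\}$, with $J\ge i$ after a right move at $i$ and $J<i$ after a left move. Output $\hat y_2=J/n$. For every $t\in[t_j,t_j+1/n)$, the resulting decision is 2 exactly when $J\ge j$.

Suppose that $q>t_j$ but $J<j$. The search then moved left at some node $i\le j$ on the path to $j$. There, $f_i$ has regret $q-t_i\ge q-t_j$. The opposite error is symmetric. The regret at $t_j$ is thus bounded by the sum of the regrets along a fixed path, and its expectation is at most $4\varepsilon_j\log_2(2n)$.

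Replacing $t_j$ by $t$ adds at most $1/n$, and $\varepsilon_j\le\varrho(t)+2/n$. Multiplying by $\beta$ completes the proof. ∎

## 5 Problems where tailoring is necessary

With three classes, decision boundaries can cross. At a crossing, the tailored classifiers may request a combination of decisions that no probability vector produces. We arrange many such crossings on a grid.

### 5.1 A grid of decision boundaries

Let the parameters be as in Theorem 2, and put
$$v=\min\{\varepsilon^\theta,(\varepsilon^2n)^{1/3}\},\qquad\Gamma=\frac{\sqrt{v/n}}{\varepsilon},\qquad G=\lceil\Gamma\rceil.$$
Then $\Psi_\alpha(\varepsilon,n)=\varepsilon+\sqrt{v/n}$. The upper bound on $\varepsilon$ gives $\Gamma\ge1$, and the definition of $v$ gives $\Gamma v\le1$. Set
$$s=\frac1{4LG},\qquad\sigma=\frac1{16L^2\sqrt{nv}},\qquad\delta=\frac\sigma G,\qquad\beta=\frac1{4L}.$$
From $\Gamma\le G\le2\Gamma$ and $n\varepsilon\ge1$ we obtain

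$$Gv\le2,\qquad\delta\le\sigma\le\frac s2,\qquad\frac{\varepsilon}{32L^2}\le\delta v\le\frac{\varepsilon}{16L^2}.\tag{10}$$

*Costs.* We use posteriors of the form
$$\mathbf p=\Big(\frac{1-\omega+\xi}2,\ \frac{1-\omega-\xi}2,\ \omega,\ 0,\dots,0\Big),\qquad0\le\omega\le1/4.$$
For real $j\in[0,L-1]$ and $t\in[0,1/4]$, let $\mathbf C(j,t)$ have zero diagonal,
$$c_{12}=c_{13}=\beta(1+t),\qquad c_{21}=\beta(1-t),\qquad c_{23}=\beta(1+j),$$
and all other entries equal to one. Decisions 1 and 2 have expected cost at most $1/4$, and the others at least $3/4$. Moreover,
$$(\mathbf c_2-\mathbf c_1)^T\mathbf p=\beta\phi,\qquad\phi=\xi+j\omega-t.$$
The best decision is 1 if $\phi>0$ and 2 if $\phi<0$, and the gap $\Delta$ is $\beta|\phi|$.

*Observations.* A *site* is a pair $(a,b)\in\{0,\dots,G-1\}^2$. It has probability $v/(2G)$, divided equally among $2^L$ observations $(a,b,\mathbf e)$, where $\mathbf e=(e_0,\dots,e_{L-1})\in\{-1,1\}^L$. By (10), the total is at most one. The remaining probability goes to one extra observation, which always has class 1, so that $\phi\ge3/4$ there.

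A *line* $k=(j,l)$, with integers $0\le j<L$ and $0\le l\le L(G-1)$, consists of the sites with $a+jb=l$. Its cost matrix is $\mathbf C_k=\mathbf C(j,ls)$. There are at most $L^2G$ lines, each with at most $G$ sites. Two lines share at most one site, and each site lies on exactly one line for each $j$. Call a line *long* if it has at least $G/L^2$ sites.

*Distributions.* Under a reference distribution $P_0$, observation $(a,b,\mathbf e)$ has $\omega=bs$ and $\xi=as+\delta$. For $k=(j,l)$, distribution $P_k$ agrees with $P_0$ except at the sites of line $k$, where $\xi=as+e_j\sigma$. At all sites, $|\xi|$ and $\omega$ are at most $1/12$, so $p_1,p_2\ge1/3$.

The model and the set $\mathcal K$ consist of the $P_k$ and the $\mathbf C_k$ of the long lines. Under any of these distributions, the value of $\phi$ for $\mathbf C_k$ at site $(a,b)$ is

$$\phi=(a+jb-l)s+\vartheta,\qquad\vartheta\in\{\delta,\sigma,-\sigma\}.\tag{11}$$

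### 5.2 Proof of Theorem 2

*Tailored risk.* Define $f_k$ as follows. It decides 1 at the extra observation, at sites with $a+jb>l$, and on line $k$ when $e_j=1$. Elsewhere it decides 2. By (10) and (11), $f_k$ is optimal under $P_k$. Under any other $P_{k'}$, it can err only on line $k$. The gap there is $\beta\delta$, except at one site at most, where it is $\beta\sigma$. Thus
$$\mathcal E_k(f_k)\le\beta\Big(\frac{\delta v}2+\frac{\sigma v}{2G}\Big)=\beta\delta v\le\varepsilon.$$

*Margin.* It suffices to prove $P\{|\phi|\le u\}\le(48L^2u)^\alpha$. We may assume $\delta\le u<1/(48L^2)$, and then the extra observation does not contribute. From $v\le\varepsilon^\theta$ and (10),
$$v\le(\varepsilon/v)^\alpha\le(32L^2\delta)^\alpha.$$
If $u<s/2$, only line $k$ contributes, and this inequality suffices. If $u\ge s/2$, (11) requires $|a+jb-l|\le2u/s$. The probability is then at most $(1+4u/s)v/2\le3vu/s$. For $\alpha\ge1$,
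$$3vu/s\le v(3u/s)^\alpha\le(48L^2u)^\alpha.$$
For $\alpha\le1$,
$$3vu/s=12LGvu\le24Lu\le(48L^2u)^\alpha.$$

*Unavoidable disagreements.* Fix the sample and the internal randomness. For each long line let $\hat{\mathbf C}_k$ be the retuned matrix, and for the other lines take $\hat{\mathbf C}_k=\mathbf C_k$. Put $A_k(\mathbf y)=(\hat{\mathbf c}_{k,1}-\hat{\mathbf c}_{k,2})^T\mathbf y$. Decision 1 requires $A_k\le0$, and decision 2 requires $A_k>0$.

Consider the lines $k_0,\dots,k_{L-1}$ through a site. The $L+1$ linear forms $A_{k_j}$ and $\mathbf 1^T\mathbf y$ are linearly dependent. Hence $\sum_j\nu_jA_{k_j}$ is constant on $\mathcal P_L$ for some coefficients, at least one of which may be taken positive.

If $A_{k_j}(\mathbf y)>0$ for exactly those $j$ with $\nu_j>0$, the constant is positive. If $A_{k_j}(\mathbf y)>0$ for exactly the other $j$, it is nonpositive. One of these two patterns therefore never occurs on $\mathcal P_L$. However, the decisions $f_{k_j}(a,b,\mathbf e)$ run through all of $\{1,2\}^L$ as $\mathbf e$ varies. For some $\mathbf e$ and $j$, the decision based on $\hat{\mathbf y}$ must differ from that of $f_{k_j}$.

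Let $N_k\le G$ count the sites of line $k$ at which the decisions for $\mathbf C_k$ differ from $f_k$ for some $\mathbf e$. We have shown that $\sum_kN_k\ge G^2$ for every sample. Some line thus satisfies $E_{P_0}N_k\ge G/L^2$, and this line must be long.

*Change of distribution.* The distributions $P_k$ and $P_0$ differ on observations of total probability at most $v/2$, where $p_1$ and $p_2$ change by at most $\sigma$. Bounding the Kullback–Leibler divergence by the chi-square divergence,
$$\mathrm{KL}(P_k\|P_0)\le3v\sigma^2=\frac3{256L^4n}.$$
By Pinsker's inequality, the laws of $n$ samples are within $1/(2L^2)$ in total variation. Hence $E_{P_k}N_k\ge G/(2L^2)$.

Under $P_k$, each disagreement on line $k$ has regret at least $\beta\sigma$. The expected excess cost is therefore at least
$$\beta\sigma\cdot\frac{v\,2^{-L}}{2G}\cdot\frac G{2L^2}=\frac{2^{-L}}{256L^5}\sqrt{v/n}.$$
Since $\Psi_\alpha(\varepsilon,n)\le2\sqrt{v/n}$, the theorem follows. ∎

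### 5.3 A fixed model and a fixed cost matrix

*Proof of Theorem 3* We nest copies of the grid with $L=3$, $\alpha=0$, sample size $m$ and $\varepsilon=1/m$, for which $G=\lceil m^{1/3}\rceil$. Identify $\mathbf C(j,t)$, for $0<j<2$ and $0<t<1/4$, with the straight line $\xi+j\omega=t$. Let $\Sigma$ be the region $|\xi|<1/12$, $0<\omega<1/12$.

*The model.* A *generation* is a finite set of distinct straight lines meeting $\Sigma$. Each line has a *window*, which is a closed ball around its parameters $(j,t)$, and a *disc* in $\Sigma$ centered on the line. We require that the windows be disjoint and that no line in one window meet the disc of another. This can be arranged by choosing each center off the other lines and taking the discs and windows small. The first generation has one line.

Given generation $g$, consider for each of its lines $(j_0,t_0)$, with disc center $(\xi_0,\omega_0)$, the map
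$$(\xi,\omega)\mapsto(\xi_0+\rho^2\xi-j_0\rho\omega,\ \omega_0+\rho\omega).$$
It sends line $(j,t)$ to $(j_0+\rho j,\ t_0+\rho j\omega_0+\rho^2t)$ and multiplies $\phi$ by $\rho^2$. Choose $\rho=\rho_g\le1$ so small that each map sends the closure of $\Sigma$ into its disc, and all lines with $(j,t)\in[0,2]\times[0,1/4]$ into the interior of its window. Then choose $m_g$, increasing in $g$, with $\ln m_g\ge\rho_g^{-4}$ and $G\ge18$.

For each window, make a copy of the grid problem with $m=m_g$ on new observations, and apply the map to the posteriors at its sites. The risk bounds of Sect. 5.2 hold for this copy with a factor $\rho_g^2$, because the gaps scale by that factor and the bound on the divergence still holds.

The images of the long lines form generation $g+1$. Take their windows inside the parent window, and so small that $\phi$ changes by less than $\rho_g^2\delta/2$ on $\Sigma$ within each. Replacing a line by another in its window then changes the regrets on the parent's copy by at most a factor of two. The model consists of the distributions of all the copies.

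*The cost matrix.* Fix the estimators $\hat{\mathbf y}_n$, and suppose that a window of generation $g$ has been selected. In some child window, every matrix has worst-case expected excess cost at least $c\rho_g^2m_g^{-2/3}$ under $\hat{\mathbf y}_{m_g}$. Otherwise, choosing an exception from each child window as a retuned matrix would contradict the lower bound for this copy, for a small enough absolute $c$.

Select that child and continue. The selected windows are nested and compact, so they contain a common matrix $\mathbf C$. Since $\rho_g^2\ge(\ln m_g)^{-1/2}$, the claimed lower bound holds at every $n=m_g$.

*Its tailored risk.* The test observation identifies the copy, so the copies can be treated separately. For an unselected window, the line of $\mathbf C$ misses the disc. The optimal decisions on that copy are then known in advance.

On the selected copy of generation $g$, the classifier $f_k$ of the selected child has excess cost at most $2/m_g$. Alternatively, we can identify the distribution by maximum likelihood and use its optimal classifier. There are at most $9G$ candidates. Any two differ in $\xi$ by at least $\rho_g^2\sigma/2$ on at least $G/9-1\ge G/18$ sites. Their squared Hellinger distance is thus at least a constant times $\rho_g^4v\sigma^2$. By the Bhattacharyya bound, identification fails with probability at most
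$$9G\exp\Big(-\frac{c'n}{m_g\ln m_g}\Big)$$
for an absolute $c'\in(0,1]$.

For $n\ge3$, use $f_k$ if $m_g\ge c'n/(2\ln^2n)$, and maximum likelihood otherwise. In the second case $m_g\le n$, and the failure probability is at most $9G/n^2=O(1/n)$. In both cases the risk is $O(n^{-1}\ln^2n)$, uniformly in $g$. ∎

## 6 Conclusions

For a fixed number $L\ge3$ of classes and excess costs of at least $1/n$, formula (1) gives the worst-case price of not knowing the costs during training, up to logarithmic factors in the sample size.

The result supports the premise of Santos-Rodríguez et al. (2009), since tailoring can attain multiclass rates that no single posterior estimate attains, even with retuned boundaries. It also limits that premise. A polynomial gain requires at least three classes, non-separable data, and a tailored rate faster than $n^{-(1+\alpha)/(2+\alpha)}$, and it never exceeds $n^{1/3}$. The disappearance of the costs from their separable limit thus has a statistical counterpart in every model.

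The comparison is minimax, so the least favorable distribution may depend on the cost matrix. The estimator of Theorem 1 uses the tailored learners, together with their risk and margin bounds, on a grid of $(Ln)^{O(L^2)}$ matrices. It is not proposed as a practical method for large $L$. The exact logarithmic factors and the optimal dependence on $L$ remain open.
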